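\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\Pi_{\cX}}
\newcommand{\Opt}{\mathit{Opt}_\lambda}
\newcommand{\xl}{x_\lambda^*}
\newcommand{\eqdef}{\coloneqq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the Stochastic Penalty Bounds\\
for Nonconvex Optimization with Big Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning problem with a very large number of constraints can be made
unconstrained by penalizing the mean squared distance to the constraint sets.
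The main theorem of Mishchenko and Richt\'arik on this \emph{stochastic penalty}
model bounds the resulting error, from above and from below, for smooth nonconvex
losses. We prove the whole theorem by taking two trial steps: one \emph{away from
the feasible set} and one \emph{against the gradient of the loss}. The proof
needs no auxiliary projection lemma and never differentiates the penalty, so it
does not require convex constraints. It also halves the constant in the
optimality gap, removes the threshold on the penalty parameter $\lambda$, and
improves the bound on squared infeasibility from $O(1/\lambda)$ to
$O(1/\lambda^2)$.
\end{abstract}

\section{Introduction}

Training a model $x\in\R^d$ subject to $m$ requirements leads to the problem
\begin{equation}\label{eq:pb}
  \min_{x\in\cX} f(x), \qquad \cX\eqdef\bigcap_{j=1}^m\cX_j\neq\emptyset,
\end{equation}
where the loss $f$ is usually an average over data. In the \emph{big constraints}
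regime it is cheap to project onto one set $\cX_j$, but expensive to project
onto $\cX$.

\subsection{Penalized optimization}

Mishchenko and Richt\'arik~\cite{MR} replace \eqref{eq:pb} by
\begin{equation}\label{eq:relaxed}
  \min_{x\in\R^d} F(x)\eqdef f(x)+\lambda h(x), \qquad
  h(x)\eqdef\frac{1}{2m}\sum_{j=1}^m\dist(x,\cX_j)^2,
\end{equation}
which can be treated by sampling one constraint at a time. Their main theorem
\cite[Theorem~1]{MR} compares the solutions of the two problems in objective
value, feasibility and location.

Their proof, the only one we know of, has two main ingredients. The first is a
lemma on the loss at a projected point \cite[Lemma~2]{MR}. It combines the
descent inequality, Young's inequality with a tuned parameter, and the separately
derived bound $\|\nabla f\|^2\le2L(f-\min f)$, and it needs $\lambda$ to be large.
The second is the differential calculus of $h$: a formula for $\nabla h$ in terms
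of projections, and the Lipschitz continuity of $\nabla h$, which comes from
nonexpansiveness of projections onto convex sets.

\subsection{Contributions}

We give a proof that uses neither ingredient. In place of the lemma, we add the
descent inequalities for a step to the feasible set and for a step in the
opposite direction. The gradient cancels, so there is nothing left to estimate.
In place of the calculus of $h$, we use that $\sqrt{2h}$ is $1$-Lipschitz, which is
just the triangle inequality. The three lower bounds on infeasibility and distance
then become special cases of one inequality. The complete proof is in
Appendix~\ref{sec:proof}, and relies only on the two elementary facts verified in
Appendix~\ref{sec:basic}.

\section{The Stochastic Penalty Model}

\subsection{Assumptions on the constraints}

The sets $\cX_j\subseteq\R^d$ are closed and may be nonconvex. The norm is
Euclidean, and $\PP(x)$ stands for any point of $\cX$ nearest to $x$. As in
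\cite{MR}, the following condition is in force everywhere.

\begin{assumption}[Linear regularity \cite{Ned,NRP}]\label{as:reg}
For some $\gamma>0$, every $x\in\R^d$ satisfies
$2h(x)\ge\gamma\|x-\PP(x)\|^2$.
\end{assumption}

\subsection{Assumptions on $f$}

We assume that $f_0^*\eqdef\inf_{\R^d}f$ is finite. We write $x^*$ and $\xl$ for
arbitrary global minimizers of \eqref{eq:pb} and \eqref{eq:relaxed}, whose
existence is part of the setting of \cite{MR}, and put
\[
  f^*\eqdef f(x^*),\qquad \Delta\eqdef f^*-f_0^*,\qquad \Opt\eqdef F(\xl).
\]
The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. We take $L>0$, since
for $L=0$ the loss is constant and the results are trivial.

\subsection{Other approaches}

The penalty $h$ was used for feasibility problems in \cite{Ned,NRP}. Other
penalties for convex problems with many constraints are analyzed in
\cite{KBB,TN,LGA}. Shen, Xiao and Chen \cite[Theorem~1]{SXC} treat nonconvex
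objectives with penalties that dominate a squared distance, but they require the
objective itself to be Lipschitz. Corollary~\ref{cor:rate} below uses the same
comparison of two penalty parameters as their proof.

The tools we use are classical. The cancellation in our first step is the
three-point inequality for semiconcave functions \cite{CS}. The estimate it
yields is equivalent to the $\sqrt{L/2}$-Lipschitz continuity of
$\sqrt{f-f_0^*}$, an integrated form of Glaeser's inequality (see \cite{GG}). For
convex losses, a counterpart stated in terms of Moreau envelopes appears in
\cite[Lemma~10]{LAR}. From \cite{MR} we keep the comparison of $F(\xl)$ with
$F(x^*)$, the gradient step from $x^*$, and the idea of comparing $\nabla f$ at
$\xl$ and at its projection.

\section{Exact Solution Theory}

\subsection{Smooth objectives}

The following statement contains \cite[Theorem~1]{MR}, with the parts numbered in
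the same way.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth, let $\lambda>0$, and put
$G\eqdef\frac14\inf_{x\in\cX}\|\nabla f(x)\|^2$.
\begin{itemize}
\item[(i)] The projected solution satisfies
\[
  f^*\le f(\PP(\xl))\le\Opt+\frac{L\Delta}{\gamma\lambda}
  \le f^*+\frac{L\Delta}{\gamma\lambda}.
\]
\item[(ii)] The penalized optimal value satisfies
\[
  f^*-\frac{L\Delta}{\gamma\lambda}\le\Opt
  \le f^*-\frac{\|\nabla f(x^*)\|^2}{2(L+\lambda)}.
\]
\item[(iii)] The penalty satisfies
\[
  \frac{\gamma G}{L^2+\gamma\lambda^2}\le h(\xl)\le\frac{\Delta}{\lambda}.
\]
\item[(iv)] The infeasibility satisfies
\[
  \frac{2G}{L^2+\lambda^2}\le\|\xl-\PP(\xl)\|^2\le\frac{2\Delta}{\gamma\lambda}.
\]
\item[(v)] The two minimizers are separated by
\[
  \|\xl-x^*\|^2\ge\frac{\|\nabla f(x^*)\|^2}{(L+\lambda)^2}.
\]
\end{itemize}
The upper bound in (ii) and the lower bounds in (iii)--(v) also hold for
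$\lambda=0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{sec:proof}.
\end{proof}

In \cite{MR}, part (i) and the lower bound in (ii) have $2L\Delta$ in place of
$L\Delta$ and require $\lambda\ge2L/\gamma$. The constant in our lower bound in
(ii) is best possible (Example~\ref{ex:sharp}). The proof of (v) in \cite{MR} uses
smoothness of $h$, which can fail for nonconvex sets: if $m=d=1$ and
$\cX=\{-1,1\}$, then $h$ has a kink at $0$. Our argument covers such sets without
change.

A different length for our first trial step gives a faster rate in (iii) and (iv).

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main},
\[
  h(\xl)\le\frac{4L\Delta}{\gamma\lambda^2},\qquad
  \|\xl-\PP(\xl)\|^2\le\frac{8L\Delta}{\gamma^2\lambda^2}.
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{sec:proof}.
\end{proof}

When $G>0$, this matches the order of the lower bounds as $\lambda\to\infty$. On
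the basis of an experiment, the supplement of \cite{MR} conjectures
$O(1/\lambda^2)$ rates for three quantities in the nonconvex case, under suitable
assumptions. The corollary confirms the rate for one of them, the squared
infeasibility, with no added assumption.

\subsection{Convex objectives}

For completeness we also treat the companion result \cite[Theorem~2]{MR}. Here
the proof is a condensed version of the original one, and we claim no new idea.

\begin{theorem}\label{thm:convex}
Let $f$ be convex and differentiable, let $\cX$ be convex, let $\lambda>0$, and put
$g\eqdef\|\nabla f(x^*)\|$. Then
\begin{itemize}
\item[(i)] $0\le f^*-f(\xl)\le 2g^2/(\gamma\lambda)$.
\item[(ii)] $h(\xl)\le 2g^2/(\gamma\lambda^2)$.
\item[(iii)] $\|\xl-\PP(\xl)\|^2\le 4g^2/(\gamma^2\lambda^2)$.
\item[(iv)] Let $\mu>0$. If $F$ is $\mu$-strongly convex, then
$\|\xl-x^*\|^2\le g^2/(\gamma\mu\lambda)$. If $f$ is $\mu$-strongly convex and
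$L$-smooth, then
\begin{equation}\label{eq:refined}
  \|\xl-x^*\|^2\le
  \frac{L+\lambda-\gamma\lambda}{\gamma\mu\lambda(L+\lambda)}\,g^2.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{sec:convex}.
\end{proof}

We have made explicit two hypotheses that the proof in \cite{MR} uses: convexity
of $\cX$, and, for \eqref{eq:refined}, strong convexity of $f$ rather than only of
$F$. Neither can be dropped (Examples~\ref{ex:set} and~\ref{ex:mu}).

\subsection{Summary of the two proofs}

Table~\ref{tab:summary} lists what each proof of Theorem~\ref{thm:main} uses
besides Assumption~\ref{as:reg}. The upper bounds in (ii)--(iv) are obtained in
essentially the same way in both.

\begin{table}[h]
\centering\small
\begin{tabular}{p{3.3cm}p{6.3cm}p{5.2cm}}
\toprule
Bound & Proof in \cite{MR} & Present proof\\
\midrule
(i), lower in (ii)
 & descent inequality, Young's inequality, gradient bound, threshold on $\lambda$
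 & sum \eqref{eq:three} of two descent inequalities\\[3pt]
lower in (iii), (iv)
 & formula for $\nabla h$, comparison of gradients, Jensen's inequality
 & inequality \eqref{eq:grad} at $z=\PP(\xl)$\\[3pt]
(v)
 & Lipschitz continuity of $\nabla h$
 & inequality \eqref{eq:grad} at $z=x^*$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\clearpage
\appendix
\part*{Supplementary Material}

\section{Basic Facts and Notation}\label{sec:basic}

If $f$ is $L$-smooth, integrating
$\langle\nabla f(x+tv)-\nabla f(x),v\rangle\le Lt\|v\|^2$ over $t\in[0,1]$ gives
the descent inequality
\begin{equation}\label{eq:descent}
  f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2.
\end{equation}
The function $r\eqdef\sqrt{2h}$ is the root mean square of the $1$-Lipschitz
functions $\dist(\cdot,\cX_j)$. By the triangle inequality in $\R^m$,
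\begin{equation}\label{eq:lip}
  r(x+v)\le r(x)+\|v\|.
\end{equation}
From now on, $y\eqdef\xl$, $p\eqdef\PP(y)$ and $\delta\eqdef\|p-y\|$. Since $r$
vanishes on $\cX$, Assumption~\ref{as:reg} and \eqref{eq:lip} give
\begin{equation}\label{eq:sandwich}
  \sqrt\gamma\,\delta\le r(y)\le\delta\le\|y-x^*\|.
\end{equation}

\section{Exact Theory for Smooth Objectives}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Optimality of $y$ gives
\begin{equation}\label{eq:trivial}
  f_0^*+\lambda h(y)\le\Opt\le F(x^*)=f^*.
\end{equation}
As $\delta^2\le2h(y)/\gamma$, the upper bounds in (iii) and (iv) follow.

\medskip\noindent\emph{A step away from the feasible set.}
Let $s>0$. Write \eqref{eq:descent} at $x=y$ for $v=p-y$ and for $v=-s(p-y)$, and
add $s$ times the first inequality to the second. The gradient terms cancel, and
$f(y-s(p-y))\ge f_0^*$, so
\begin{equation}\label{eq:three}
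  sf(p)+f_0^*\le(1+s)\Big(f(y)+\frac{sL}{2}\delta^2\Big).
\end{equation}
For $s=\gamma\lambda/L$, the last factor is at most $f(y)+\lambda h(y)=\Opt$ by
\eqref{eq:sandwich}. Since $p$ is feasible,
\[
  f^*\le f(p)\le\Opt+\frac{\Opt-f_0^*}{s}
  \overset{\eqref{eq:trivial}}{\le}\Opt+\frac{L\Delta}{\gamma\lambda}
  \overset{\eqref{eq:trivial}}{\le}f^*+\frac{L\Delta}{\gamma\lambda}.
\]
This proves (i) and the lower bound in (ii).

\medskip\noindent\emph{A step against the gradient.}
Here $\lambda=0$ is allowed. Given $x$, choose a unit vector $e$ with
$\langle\nabla f(x),e\rangle=\|\nabla f(x)\|$. Since $F=f+\frac\lambda2r^2$, for all
$t\ge0$ we have
\[
  \Opt\le F(x-te)\overset{\eqref{eq:descent}+\eqref{eq:lip}}{\le}
  F(x)-t\big(\|\nabla f(x)\|-\lambda r(x)\big)+\frac{L+\lambda}{2}t^2.
\]
Taking $x=x^*$ and $t=\|\nabla f(x^*)\|/(L+\lambda)$ proves the upper bound in (ii).
Taking $x=y$, where $F(y)=\Opt$, dividing by $t$ and letting $t\downarrow0$ gives
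$\|\nabla f(y)\|\le\lambda r(y)$. Hence, by $L$-smoothness,
\begin{equation}\label{eq:grad}
  \|\nabla f(z)\|\le L\|z-y\|+\lambda r(y)\qquad\text{for all }z\in\R^d.
\end{equation}
At $z=x^*$ this gives (v), because $r(y)\le\|y-x^*\|$. At $z=p$ it gives
\[
  2G\le\tfrac12\big(L\delta+\lambda r(y)\big)^2\le L^2\delta^2+\lambda^2r(y)^2.
\]
By \eqref{eq:sandwich}, the right-hand side is at most
$2(L^2/\gamma+\lambda^2)h(y)$, and also at most $(L^2+\lambda^2)\delta^2$. These
are the lower bounds in (iii) and (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $s=\gamma\lambda/(2L)$ in \eqref{eq:three}. The last factor is now at most
$f(y)+\frac\lambda2h(y)\le f^*-\frac\lambda2h(y)$. Using $f(p)\ge f^*$, we obtain
$(1+s)\frac\lambda2h(y)\le\Delta$, and so
$h(y)\le2\Delta/(s\lambda)=4L\Delta/(\gamma\lambda^2)$. The second bound follows
from $\delta^2\le2h(y)/\gamma$.
\end{proof}

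\section{Exact Theory for Convex Objectives}\label{sec:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $f$ be $\sigma$-strongly convex, where $\sigma=0$ is allowed. The segment
$[x^*,p]$ lies in $\cX$, so $\langle\nabla f(x^*),p-x^*\rangle\ge0$. Thus
$\langle\nabla f(x^*),y-x^*\rangle\ge-g\delta$, and therefore
\begin{equation}\label{eq:cvx}
  f^*-f(y)+\frac\sigma2\|y-x^*\|^2\le g\delta.
\end{equation}
Together with $\Opt\le f^*$ and \eqref{eq:sandwich}, this yields
\[
  0\le\frac{\gamma\lambda}{2}\delta^2\le\lambda h(y)\le f^*-f(y)\le g\delta.
\]
It follows that $\delta\le2g/(\gamma\lambda)$, which is (iii). Substituting this
bound into the last term gives (i) and (ii).

For (iv), subtract $\lambda h(y)\ge\gamma\lambda\delta^2/2$ from \eqref{eq:cvx}:
\[
  f^*-\Opt+\frac\sigma2\|y-x^*\|^2
  \le g\delta-\frac{\gamma\lambda}{2}\delta^2\le\frac{g^2}{2\gamma\lambda}.
\]
If $F$ is $\mu$-strongly convex, take $\sigma=0$ and use
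$f^*-\Opt=F(x^*)-F(y)\ge\frac\mu2\|y-x^*\|^2$. If $f$ is $\mu$-strongly convex and
$L$-smooth, take $\sigma=\mu$ and use $f^*-\Opt\ge g^2/(2(L+\lambda))$ from
Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Sharpness and Counterexamples}

In all three examples $d=1$.

\begin{example}\label{ex:sharp}
We pad an example from the supplement of \cite{MR} with trivial constraints. Let
$f(x)=\frac L2x^2$, $\cX_1=[1,2]$ and $\cX_2=\dots=\cX_m=\R$. Then $\gamma=1/m$,
$\Delta=L/2$ and $\xl=\gamma\lambda/(L+\gamma\lambda)$, so
\[
  f^*-\Opt=\frac{L\Delta}{L+\gamma\lambda}.
\]
Letting $\lambda\to\infty$ shows that $L\Delta/(\gamma\lambda)$ in
Theorem~\ref{thm:main}(ii) cannot be multiplied by a constant smaller than~$1$.
\end{example}

\begin{example}\label{ex:set}
Let $m=\gamma=1$ and $\cX=\{-1,3\}$. Let $f(x)=\frac92x^2$ for $x\le0$ and
$f(x)=\frac12x^2$ for $x\ge0$. Both feasible points are optimal; choose $x^*=3$, so
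that $g=3$. The minimum of $f(x)+\frac\lambda2(x-a)^2$ equals
$\frac{9\lambda}{2(9+\lambda)}$ for $a=-1$ and $\frac{9\lambda}{2(1+\lambda)}$ for
$a=3$. Hence $\xl=-\lambda/(9+\lambda)$ and $\delta=9/(9+\lambda)$. For
$\lambda>18$ this exceeds $2g/\lambda$, so Theorem~\ref{thm:convex}(iii) can fail
when $\cX$ is not convex.
\end{example}

\begin{example}\label{ex:mu}
Let $m=1$, $\cX=\{0\}$ and $f(x)=\frac12(x-1)^2$, so that $L=\gamma=g=1$. Then $F$
is $(1+\lambda)$-strongly convex and $\|\xl-x^*\|^2=(1+\lambda)^{-2}$. With
$\mu=1+\lambda$, the right-hand side of \eqref{eq:refined} is
$\lambda^{-1}(1+\lambda)^{-2}$, which is smaller when $\lambda>1$. Thus
$\mu$-strong convexity of $F$ does not suffice for \eqref{eq:refined}.
\end{example}

\end{document}
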